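# THE BEST POSSIBLE ACCURACY OF THE EXTREME VALUE APPROXIMATION FOR WEIGHTED KOLMOGOROV STATISTICS

Claude

*Autonomous unpublished manuscript*

The supremum of the standardized empirical distribution function approaches its extreme value limit very slowly. We ask how much can be gained, for the two-sided statistic, by a free choice of the weight function and of the linear norming. If the weight does not depend on $n$ and the supremum is unrestricted, the uniform error is at least $(\frac12-o(1))/\log\log n$ for infinitely many $n$. The constant $\frac12$ is best possible.

Next consider subintervals which keep the distance $(\log n)^3/n$ from $0$ and $1$ and have logarithmic length $\rho_n\to\infty$. For each $\kappa<2$, suitable weights make the relative error of all tail probabilities down to $\rho_n^{-\kappa}$ tend to zero. For $\kappa>2$ no weights do so. If the weight may depend on $n$ and may also use the extreme observations, the relative error can tend to zero uniformly over all levels.

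**1. Introduction.** Let $F_n$ be the empirical distribution function of $n$ independent observations from a continuous distribution, which we take to be uniform on $(0,1)$. A *weight* is any function $\Phi:(0,1)\to[0,\infty)$. We study the statistics of Anderson and Darling (1952),

$$K_{n,\Phi}(\varepsilon,\delta)=\sup_{\varepsilon<u<\delta}n^{1/2}|F_n(u)-u|\,\Phi(u),\qquad K_{n,\Phi}=K_{n,\Phi}(0,1).$$

For $\Phi_0(u)=[u(1-u)]^{-1/2}$, Jaeschke (1979) showed that after linear norming they converge to $E(t)=\exp(-e^{-t})$, both on $(0,1)$ and on long subintervals; see also Eicker (1979). He found the convergence so slow that he advised against the resulting confidence contours. Limit laws for many other weights are given in [5] and [6].

Two reasons for the slowness are known. First, under $\Phi_0$ the smallest observation alone causes a rejection with probability asymptotic to $1/(2\log\log n)$ (Gontscharuk, Landwehr and Finner (2016), Lemma 4.1). Second, the central part behaves roughly like a maximum of $\log n$ standard normal variables. By Hall (1979), the maximum of $N$ independent ones approaches $E$ no faster than $1/\log N$ under any linear norming. The usual remedies abandon the limit $E$, either by approximating the distribution in another way ([4], [13], [14]) or by changing the statistic [7].

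Here we keep $E$ and optimize over all weights. We know of no earlier bounds for this problem. The first obstacle turns out to affect every fixed weight, however irregular. The second can be removed by a weight which mixes different variances, but only down to a critical level, whose exponent we determine. Below that level the extreme observations, which caused the first obstacle, can be made to supply the missing exponential tail.

**2. Main results.** The notation is as follows:

$$\log_2n=\log\log n,\qquad \log_3n=\log\log_2n,\qquad \mu_n=(\log n)^3/n,\qquad \bar u=u\wedge(1-u),$$

$$V_n(u)=n^{1/2}(F_n(u)-u)\Phi_0(u),\qquad s(u)=\tfrac12\log\frac u{1-u},\qquad \rho_n=s(\delta_n)-s(\varepsilon_n),\qquad \bar E=1-E,$$

$$\Delta(X)=\inf_{a>0,\,b}\ \sup_t|\mathbb P(aX-b\le t)-E(t)|,$$

$$R(X,T)=\inf_{a>0,\,b}\ \sup_{t\le T}\Big|\log\frac{\mathbb P(aX-b>t)}{\bar E(t)}\Big|.$$

Thus $R(X,T)$ compares true and nominal error probabilities at all nominal levels down to about $e^{-T}$. The standard normal distribution function is $\mathcal N$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables. Positive constants $c,C$ may change from line to line.

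THEOREM 1. *Let $\Phi$ be a weight not depending on $n$, and suppose that $a_nK_{n,\Phi}-b_n\to_dE$ with $a_n>0$. Let $0<\gamma<\frac12$ and $D>0$. Then for infinitely many $n$ there is a $t\ge0$ with*

$$\mathbb P(a_nK_{n,\Phi}-b_n>t)>De^{-t}+\gamma/\log_2n.\tag{1}$$

*Moreover, with the infimum taken over all weights or only over positive continuous ones,*

$$\inf_\Phi\ \limsup_{n\to\infty}\ (\log_2n)\,\Delta(K_{n,\Phi})=\tfrac12.\tag{2}$$

THEOREM 2. *Let $\mu_n\le\varepsilon_n<\delta_n\le1-\mu_n$ and $\rho_n\to\infty$. If $\kappa>2$, then*

$$\liminf_{n\to\infty}\ (\log\rho_n)^{-1}\inf_\Phi R\big(K_{n,\Phi}(\varepsilon_n,\delta_n),\kappa\log\rho_n\big)>0.\tag{3}$$

*If $0<\kappa<2$, there are $c>0$ and positive continuous weights $\Phi_n$ with*

$$R\big(K_{n,\Phi_n}(\varepsilon_n,\delta_n),\kappa\log\rho_n\big)=O(\rho_n^{-c}).\tag{4}$$

*For $\varepsilon_n=1-\delta_n=\mu_n$, the weight in (4) can be chosen independent of $n$.*

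THEOREM 3. *There are positive weights $\Phi_n$ such that*

$$R(K_{n,\Phi_n},\infty)\to0.\tag{5}$$

REMARKS.

1. In (3) the weight may depend on $n$. At some nominal level of order at least $\rho_n^{-\kappa}$, the true level is wrong by a power of $\rho_n$.
2. The proofs give more for special weights. If $\Phi(u)=\Phi(1-u)$, then (1) holds for every $\gamma<1$. For the single weight $\Phi_0$, the bound (3) holds for every $\kappa>0$. So the weights behind (2) and (4) do better than $\Phi_0$ under any norming.
3. We do not treat $\kappa=2$ or Studentized statistics, and we claim no rate in (5).

EXAMPLE. One construction serves for both (2) and (4). Fix $0<v_0<\frac12<v_1<1$, and put

$$q=2/(1-v_1),\qquad H_k(v)=k^{q(1-v)}-k^2.$$

For $k\ge2$, the function $H_k-H_{k-1}$ decreases strictly on $[v_0,v_1]$ and vanishes at $v_1$. The points of this interval where it is a positive integer form the $k$th *round*. Listing the rounds in succession gives a sequence $\sigma_1^2,\sigma_2^2,\dots$. With $s_j=-j\log^2(j+2)$, define

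$$\omega(s)=\sum_j\sigma_j\big(1-2^{j+1}|s-s_j|\big)_+,\qquad \Phi^*(u)=1\vee\big[\omega(s(u))\Phi_0(u)\big].$$

The summands of $\omega$, which we call tents, have disjoint supports. The weight $\Phi^*$ is positive and continuous.

COROLLARY 1. *If $e^{-T_n}\log_2n\to\infty$, some fixed weight satisfies $R(K_{n,\Phi},T_n)\to0$. If $\limsup e^{-T_n}\log_2n<\frac12$, none does.*

COROLLARY 2. *Under the assumptions of Theorem 2, for some $c>0$ and all large $n$,*

$$\rho_n^{-2-o(1)}\le\inf_\Phi\Delta(K_{n,\Phi}(\varepsilon_n,\delta_n))\le\rho_n^{-c}.$$

Both follow from the theorems, the monotonicity of tail probabilities, and $\frac12e^{-t}\le\bar E(t)\le e^{-t}$ for $t\ge0$. The exact exponent in Corollary 2 remains open.

PROOF OF THE THEOREMS. Write $w=\Phi/\Phi_0$, so that the statistics are suprema of $w|V_n|$. If $B$ is a Brownian bridge, then $\Phi_0(u)B(u)=U(s(u))$, where $U$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$.

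We use two couplings, in which $U$ depends on $n$. By Komlós, Major and Tusnády (1975), one can arrange that

$$\mathbb P\Big(\sup_{\bar u\ge\mu_n}|V_n(u)-U(s(u))|>C(\log n)^{-1/2}\Big)\le1/n.\tag{6}$$

By the weighted approximation of [5] and by Daniels' linear bound for $F_n$ (see [15]), one can arrange that

$$\sup_{\bar u\ge1/n}(n\bar u)^{1/8}|V_n(u)-U(s(u))|=O_{\mathbb P}(1),\qquad \sup_u(n\bar u)^{-1/2}|V_n(u)|=O_{\mathbb P}(1).\tag{7}$$

Let $M<\infty$ be the supremum of the absolute values of a centered Gaussian family with variances at most $\sigma^2$. Then $\operatorname{Var}M\le\sigma^2$. The isoperimetric inequality [3] states that $\mathbb P(M>x)=\mathcal N(-y)$ implies, for $h\ge0$,

$$\mathbb P(M>x+h)\le\mathcal N(-y-h/\sigma)\le e^{-yh/\sigma}\,\mathbb P(M>x).\tag{8}$$

In particular,

$$\mathbb P\Big(\sup_{0\le s\le1}|U(s)|>y\Big)\le Ce^{-y^2/2+Cy}\qquad(y\ge0).\tag{9}$$

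LEMMA 1. *Consider finitely many events $A_j$, where $A_j$ is determined by $U$ on $[j,j+1]$. If $\Sigma=\sum\mathbb P(A_j)$, then $\mathbb P(\bigcup A_j)\ge\Sigma/(\Sigma+5)$.*

PROOF. The transition operator of $U$ over time $h$ has norm $e^{-h}$ on centered square integrable functions. By the Markov property, the indicators of $A_i$ and $A_j$ have correlation at most $e^{-(|i-j|-1)}$ for $i\ne j$. Their sum therefore has variance at most $5\Sigma$. Apply the Cauchy–Schwarz inequality. □

PROOF OF (1). Write $K_n=K_{n,\Phi}$, and suppose that for all large $n$

$$\mathbb P(a_nK_n-b_n>t)\le De^{-t}+\gamma/\log_2n\qquad(t\ge0).\tag{10}$$

We shall find sample sizes at which a single observation violates (10).

*Step 1: preliminaries.* Since $K_n\ge0$, we have $b_n\to\infty$. Hence $K_n/x_n\to_{\mathbb P}1$, where $x_n=b_n/a_n$. Fix $u_0$ with $w(u_0)>0$. As $K_n\ge w(u_0)|V_n(u_0)|$ and the normal law has unbounded support, $x_n\to\infty$.

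The function $\bar u^{1/2}w(u)$ is bounded, for otherwise $\mathbb P(K_n=\infty)\to1$. Thus

$$W(\delta)=\sup_uw(u)\min\{1,(\bar u/\delta)^{1/2}\}$$

is finite, and (7) gives

$$K_n=M_n+O_{\mathbb P}(W(1/n)),\qquad M_n=\sup_{\bar u\ge1/n}w(u)|U(s(u))|.\tag{11}$$

Put $\ell(u)=(2\log_2(9/\bar u))^{1/2}$ and $h=w\ell$. By the law of the iterated logarithm, $\limsup_{\bar u\to0}|U(s(u))|/\ell(u)=1$ a.s. So $h$ is unbounded, since otherwise $K_n=O_{\mathbb P}(1)$.

*Step 2: peaks of the weight.* Let $w_\infty=\limsup_{\bar u\to0}w(u)$. We choose points $u_k$ with $\bar u_k\to0$ such that

$$h_k:=h(u_k)\to\infty,\qquad \sup_{\bar u\ge\bar u_k}h(u)\le(1+o(1))h_k.\tag{12}$$

(a) If $w_\infty=\infty$, let $u_k$ attain the supremum defining $W(1/k)$ up to a factor $1+1/k$. This is the device of Pólya peaks. The function $f(y)=\min\{1,(ky)^{1/2}\}$ satisfies $f(y)/f(y')\ge\min\{1,(y/y')^{1/2}\}$. Hence $W(\bar u_k)\le(1+1/k)w(u_k)$, and (12) follows.

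(b) If $0<w_\infty<\infty$, choose $\bar u_k\to0$ with $w(u_k)\to w_\infty$.

(c) If $w_\infty=0$, let $u_k$ maximize $h$ on $\{\bar u\ge1/k\}$ up to a factor $1+1/k$.

In cases (a) and (b) we have $W(\bar u_k)=O(w(u_k))$. In all cases $W(\bar u_k)=o(h_k)$.

Fix $\gamma'\in(\gamma,\frac12)$, and from now on take $n=n_k=\lceil2\gamma'/(\bar u_k\ell(u_k)^2)\rceil$. Then

$$p_k:=n\bar u_k\sim2\gamma'/\ell(u_k)^2\sim\gamma'/\log_2n.$$

In particular $1/n>\bar u_k$ eventually, so $W(1/n)\le W(\bar u_k)$. By (11), (12) and the law of the iterated logarithm, $K_n\le(1+o_{\mathbb P}(1))h_k$. Therefore

$$x_n\le(1+o(1))h_k.\tag{13}$$

*Step 3: the scale.* We claim that

$$a_nh_k/\log_3n\to\infty.\tag{14}$$

In cases (a) and (b), (11) and the variance bound give $K_n=\mathbb EM_n+O_{\mathbb P}(w(u_k))$. Since $E$ is nondegenerate, $a_nw(u_k)\ge c$, and (14) follows.

In case (c), fix $\eta>0$ and choose $\delta$ with $w\le\eta$ on $\{\bar u\le\delta\}$. Let $I=\{x_n^{16}/n\le\bar u\le\delta\}$ and $M'=\sup_Iw|U\circ s|$. The image under $s$ of $\{1/n\le\bar u\le x_n^{16}/n\}$ has length $O(\log x_n)$. So by (7) the supremum of $w|V_n|$ outside $I$ is $o_{\mathbb P}(x_n)$, and

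$$K_n=M'+O_{\mathbb P}(x_n^{-2}).$$

Put $x'=x_n+x_n^{-3/2}$. Since $E(0)>\frac13$, eventually $\mathbb P(M'\le x')\ge\frac13$. Split $M'$ into suprema over unit intervals of the $s$-axis. By Lemma 1, their probabilities of exceeding $x'$ sum to at most $10$. By (9), each is at most $\mathcal N(-x_n/(2\eta))$. Hence (8) yields

$$\mathbb P(M'>x'+10\eta^2/x_n)\le10e^{-5}<0.1.$$

As $\bar E(1)>0.3$, it follows that $11\eta^2a_n/x_n\ge1$ eventually. Since $\eta$ was arbitrary, $b_n/x_n^2=a_n/x_n\to\infty$.

Now use (10) with $t=b_n$, and the Berry–Esseen theorem at $u_0$:

$$e^{-Cx_n^2}-O(n^{-1/2})\le\mathbb P(K_n>2x_n)\le De^{-b_n}+1/\log_2n.$$

This forces $x_n^2\ge c\log_3n$, so $b_n/\log_3n\to\infty$. By (13), $a_nh_k\ge(1-o(1))b_n$, which proves (14).

*Step 4: one observation.* With probability $(1+o(1))p_k$, an observation falls between $u_k$ and the nearer endpoint. In that event

$$K_n\ge w(u_k)(1-p_k)p_k^{-1/2}\sim(2\gamma')^{-1/2}h_k.$$

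As $2\gamma'<1$, (13) shows that this exceeds $x_n+ch_k$. Thus (10) gives

$$(\gamma'+o(1))/\log_2n\le De^{-ca_nh_k}+\gamma/\log_2n,$$

contrary to (14). For symmetric $\Phi$ both ends contribute, and the left side doubles. It then suffices that $\gamma<2\gamma'<1$. □

We turn to subintervals. Under the assumptions of Theorem 2, cut $(s(\varepsilon_n),s(\delta_n))$ into $\lceil\rho_n\rceil$ consecutive pieces of length one, the last possibly shorter. Let $w_j\le\infty$ be the supremum of $w$ over the preimage of the $j$th piece, and put

$$S(x)=\sum_{j:\,w_j>0}\exp(-x^2/(2w_j^2)).$$

LEMMA 2. *For each fixed $D>0$, uniformly in $\Phi$ and $x>0$,*

$$\rho_n^{-o(1)}(S(x)\wedge1)-\rho_n^{-D}\le\mathbb P(K_{n,\Phi}(\varepsilon_n,\delta_n)>x)\le\rho_n^{o(1)}S(x)+\rho_n^{-D}.$$

PROOF. Let $y_j=x/w_j$. By (6) and (9), the probability is at most $C\sum e^{-y_j^2/2+Cy_j}+1/n$.

For the lower bound, choose for each piece a point $u_j$ with $x/w(u_j)\le y_j+\frac12$. Outside the exceptional event of (6), the statistic exceeds $x$ as soon as $|U(s(u_j))|>y_j+1$ for some $j$. These events have probabilities at least $ce^{-y_j^2/2-Cy_j}$, and Lemma 1 applies to them.

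In all these sums, the terms with $y_j^2>4(D+2)\log\rho_n$ total $o(\rho_n^{-D})$. For the other terms $e^{Cy_j}=\rho_n^{o(1)}$. Finally $1/n=o(\rho_n^{-D})$, because $\rho_n\le\log n$. □

PROOF OF (3). Put $L=\log\rho_n$ and absorb the factor $a$ into the weight. If (3) fails, then along a subsequence there are weights and numbers $b$ with

$$\log\mathbb P(K_{n,\Phi}(\varepsilon_n,\delta_n)>b+\tau L)=-\tau L+o(L)\qquad(0<\tau\le\kappa).$$

The statistic is nonnegative, so we may assume $b/L\to\beta\in[0,\infty]$. Let $G(y)=\log S(y^{1/2})$ and $y_\tau=(b+\tau L)^2$. By Lemma 2,

$$G(y_\tau)=-\tau L+o(L)\qquad(0<\tau\le\kappa).\tag{15}$$

The function $G$ is convex, and $G(0)\le L+o(L)$. For $0<\tau'<\tau\le\kappa$, convexity gives

$$G(0)\ge G(y_{\tau'})+\frac{y_{\tau'}}{y_\tau-y_{\tau'}}\big(G(y_{\tau'})-G(y_\tau)\big).$$

Dividing by $L$, we find that $\beta<\infty$ and

$$1\ge-\tau'+\frac{(\beta+\tau')^2}{2\beta+\tau+\tau'}.$$

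Letting $\tau,\tau'\to0$ shows that $\beta\le2$.

On the other hand $G(y)/y$ is nonincreasing, since $(\sum_j d_j^{\,y})^{1/y}$ is nonincreasing for any $d_j\ge0$. By (15), $\tau/(\beta+\tau)^2$ is therefore nondecreasing on $(0,\kappa]$. Hence $\kappa\le\beta\le2$, a contradiction.

For multiples of $\Phi_0$ the function $G$ is affine. As $\beta<\infty$, this contradicts (15) for every $\kappa>0$. □

The constructions rest on the familiar fact that a scale mixture of normal laws can have an exactly exponential tail [2]. We need it in the following form.

LEMMA 3. *Let $A>0$, $a=(2A)^{1/2}$ and $y=(A+t)/a>0$. Let $T$ be the time at which a Brownian motion with drift $a$ first reaches $y$. For finitely many $\sigma_j>0$, put $H(v)=\#\{j:\sigma_j^2\ge v\}$. Then*

$$\sum_j\mathbb P(\sigma_j|Z|>y)=\int_0^\infty H(v)\frac{ye^{-y^2/(2v)}}{(2\pi v^3)^{1/2}}\,dv=e^{-t}\,\mathbb E\big[H(T)e^{-A(1-T)}\big].$$

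PROOF. The first equality is the reflection principle. The second holds because $T$ has density $y(2\pi v^3)^{-1/2}\exp(-(y-av)^2/(2v))$. □

LEMMA 4. *Let $\omega$ be as in the Example, $M=\sup_{-\Lambda<s<0}\omega(s)|U(s)|$, and $0<\eta<2v_1-1$. There are $c>0$ and $A=A(\Lambda)\sim(\log\Lambda)/(1-v_0)$ such that, as $\Lambda\to\infty$,*

$$\mathbb P((2A)^{1/2}M-A>t)=\bar E(t)(1+O(e^{-cA}))\quad\text{uniformly in }t\le\eta A.$$

PROOF. Let $N=\#\{j:s_j>-\Lambda\}=\Lambda^{1-o(1)}$. Let $k$ be the last round completed within $\sigma_1^2,\dots,\sigma_N^2$, and put $A=q\log k$. Each complete round causes a rounding error below one, and $q(1-v)\ge2$ on $[v_0,v_1]$. Allowing for the incomplete round, the counting function of these $N$ numbers satisfies

$$H(v)=k^{q(1-v)}-k^2+O(k^{q(1-v)-1})\qquad(v_0\le v\le v_1).$$

In particular $N\sim e^{A(1-v_0)}$. Fix $v_2$ with $(1+\eta)/2<v_2<v_1$. Then $H(v)e^{-A(1-v)}$ is bounded on $(0,\infty)$ and equals $1+O(e^{-cA})$ on $[v_0,v_2]$.

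By monotonicity it suffices to treat $-A^{1/2}\le t\le\eta A$. The estimates below remain valid if this range is widened by $1$. In the notation of Lemma 3, $y/a=(A+t)/(2A)$ stays in a compact subset of $(v_0,v_2)$. Hence $\mathbb P(T\notin[v_0,v_2])=O(e^{-cA})$, and

$$\sum_{j\le N}\mathbb P(\sigma_j|Z|>y)=e^{-t}(1+O(e^{-cA})).\tag{16}$$

We also have

$$y^2/(2v_1)\ge ay-Av_1=t+A(1-v_1).\tag{17}$$

Let $J=\lceil e^{A(1-v_1)/2}\rceil$. By (9) and (17), the tents with $j\le J$ or $j=N+1$ contribute $O(e^{-t-cA})$, both to $\mathbb P(M>y)$ and to (16). We discard them.

For $J<j\le N$, write $U(s_j)=r_jU(s_{j-1})+(1-r_j^2)^{1/2}Z_j$. Here $r_j\le e^{-cA^2}$, and the $j$th tent has width $2^{-j}$. So outside an event of probability $O(e^{-2A})$, we have $|U-Z_j|\le e^{-A}$ on the $j$th tent for all these $j$. The supremum over the remaining tents is then within $e^{-A}$ of $\max_{J<j\le N}\sigma_j|Z_j|$.

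Each term in (16) is $O(e^{-cA})$. By independence, this maximum exceeds $y$ with probability

$$1-\exp\big(-e^{-t}(1+O(e^{-cA}))\big)=\bar E(t)(1+O(e^{-cA})).$$

The shift by $e^{-A}$ is harmless, because $|(\log\bar E)'|\le1$. □

PROOF OF (4). Choose $v_0,v_1,\eta$ with $\eta/(1-v_0)>\kappa$, which is possible because $\kappa<2$. Take

$$\Phi_n(u)=1\vee\big[\omega(s(u)-s(\delta_n))\Phi_0(u)\big],\qquad\Lambda=\rho_n.$$

For $(\mu_n,1-\mu_n)$ take instead $\Phi^*$ and $\Lambda=\rho_n/2$.

Again only $-A^{1/2}\le t\le\eta A$ needs attention. By the Dvoretzky–Kiefer–Wolfowitz inequality (see [15]), the constant weight $1$ causes an exceedance of $y$ with probability at most $Ce^{-2y^2}$. This is $O(e^{-t-cA})$ by (17). For the rest use Lemma 4 and (6). The coupling shifts $t$ by $O((A/\rho_n)^{1/2})$, and it fails with probability at most $1/n\le e^{-\rho_n}$. □

LEMMA 5. *If $y^2\asymp\log_2n$, then $\mathbb P(\sup_{u\le\mu_n}|V_n(u)|>y)\le(1+o(1))y^{-2}$.*

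PROOF. Put $\nu_n(z)=nF_n(z/n)$. After changing $y$ by a factor $1+o(1)$, we must bound the probability that $|\nu_n(z)-z|>yz^{1/2}$ for some $z\le(\log n)^3$.

An exceedance at $z\le1$ with $\nu_n(z)=i$ requires $i\ge1$ and $\nu_n(i^2/y^2)\ge i$. The probability of such an exceedance is at most

$$\sum_{1\le i\le y}\frac{(i^2/y^2)^i}{i!}+\mathbb P(\nu_n(1)>y)=y^{-2}+O(y^{-4}).$$

The remaining range is covered by $O(y^2)$ dyadic intervals. The process $(\nu_n(z)-z)/(1-z/n)$ is a martingale, and $\mathbb E\exp(\pm z^{-1/2}(\nu_n(z)-z))\le e$ for $z\ge1$. By Doob's inequality, each interval contributes at most $Ce^{-cy}$. □

PROOF OF (2). The lower bound follows from (1) with $D=1$.

For the upper bound take $\Phi^*$, with any admissible $v_0,v_1$. By the proof of (4), its supremum over $(\mu_n,1)$ has uniform error $O((\log n)^{-c})$ under the norming of Lemma 4. Here $A\sim(\log_2n)/(1-v_0)$.

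For $t\ge-A^{1/2}$ the threshold is at least $(1-o(1))(A/2)^{1/2}$. On $(0,\mu_n]$ we have $\Phi^*\le v_1^{1/2}\Phi_0$ for large $n$. By Lemma 5, this region adds at most $(2v_1+o(1))/A$ to the error. Smaller $t$ are covered by monotonicity. Thus

$$\limsup_{n\to\infty}\,(\log_2n)\Delta(K_{n,\Phi^*})\le2v_1(1-v_0).$$

Let $v_0$ and $v_1$ tend to $\frac12$. □

It remains to prove Theorem 3. A mixture of normal variables will produce the tail $e^{b-x}$ up to $x=2b$. We now construct a weighted Poisson supremum which takes over at that point. For $\theta>0$ put

$$\psi(\theta)=e^\theta-1-\theta,\qquad \chi=\theta\psi'/\psi=\theta+\theta^2/\psi,\qquad p=\theta/\chi,\qquad r=\log(p\chi').$$

A Poisson variable with parameter $\theta$, conditioned to be at least $2$, has mean $\chi$ and variance $\theta\chi'$. So $\chi\ge2$ and $\chi'>0$. Near $0$, $\chi=2+\theta/3+\cdots$ is analytic. At infinity, $\chi-\theta$ and its derivatives decay exponentially. Consequently

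$$\chi\asymp1+\theta,\qquad\chi'\asymp1,\qquad e^r\asymp p\asymp\theta\wedge1,\qquad|r'|\le C/\theta.$$

Let $b$ be large and $\epsilon=b^{-3/4}$. For $\theta\ge\epsilon$ define $z=(b+r(\theta))/\psi(\theta)$. Uniformly in this range, as $b\to\infty$,

$$b+r\sim b,\qquad \frac{d\log\theta}{d\log z}\sim-\frac1\chi.\tag{18}$$

Thus $\theta=\theta(z)$ is a decreasing function on $(0,\zeta]$, where $\zeta\sim2b^{5/2}$ corresponds to $\theta=\epsilon$. For a Poisson process $\nu$ of rate one, put

$$Y=\sup_{0<z\le\zeta}\theta(z)|\nu(z)-z|.$$

LEMMA 6. *As $b\to\infty$, uniformly in $x\ge b/2$,*

$$e^{x-b}\,\mathbb P(Y>x)=\mathcal N\big((x-2b)/(2b)^{1/2}\big)+o(1).$$

*The same holds for the event $\{Y>x,\ \nu(\zeta)\le2b^3\}$.*

PROOF. We decompose according to the last crossing and replace the boundary locally by a line, as Li and Siegmund (2015) do for related statistics.

*Step 1: negative deviations.* If $\theta(z)(z-\nu(z))>x$, then $\theta z>b/2$, so $\theta<3$. Take a grid of mesh one starting where $\theta=3$. At one of its at most $b^3$ points, $\theta(z)(z-\nu(z))>x-3$. At each grid point,

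$$z\psi(-\theta)\le z\psi(\theta)-z\theta^3/3\le b-cb^{1/4}.$$

Chernoff's bound shows that negative deviations contribute $o(e^{b-x})$.

*Step 2: the last crossing.* The boundary $g(z)=z+x/\theta(z)$ increases continuously from $0$. For integers $1\le i\le g(\zeta)$, define $z_i$ by $g(z_i)=i$. A subscript $i$ will denote evaluation at $z_i$. Put

$$\pi_i=\mathbb P\big(\nu(z)-\nu(z_i)\le g(z)-i\ \text{ for }z_i\le z\le\zeta\big).$$

Then

$$\mathbb P(\nu>g\text{ somewhere})=\mathbb P(\nu(\zeta)>g(\zeta))+\sum_i\mathbb P(\nu(z_i)=i)\,\pi_i.\tag{19}$$

By Chernoff's bound, the first term is at most $e^{b+r(\epsilon)-x}=o(e^{b-x})$. With $m=ze^\theta$, direct calculation gives

$$e^{x-b}\,\mathbb P(\nu(z_i)=i)=e^{r_i}\,e^{-m_i}m_i^i/i!.\tag{20}$$

Here $b/2\le m\le Cb^{5/2}$. Put

$$\xi=\frac{g-m}{m^{1/2}}=\frac{x-(b+r)\chi}{\sigma},\qquad \sigma=\theta m^{1/2}\asymp b^{1/2}(1+\theta).$$

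Call $i$ *central* if $|\xi_i|\le\log b$. For noncentral $i\le b^3$, (20) is at most $Ce^{-c\log^2b}$. For $i>b^3$ it is at most $Ce^{-i}$. So only central indices matter, and for them (20) is asymptotic to $e^{r_i}m_i^{-1/2}\mathcal N'(\xi_i)$ by Stirling's formula.

We have $d\log\sigma/d\theta=O(1/(1+\theta))$ and $r'\chi=O(b^{3/4})$. Wherever $|\xi|\le2\log b$, it follows from this and (18) that

$$x\sim b\chi,\qquad \frac{d\xi}{d\theta}\sim-\frac{b\chi'}\sigma,\qquad \frac{dg}{dz}-1\sim\frac{x}{\theta z\chi}\sim\frac\psi\theta,\qquad \frac{d\xi}{dg}\sim\frac{e^rp}{m^{1/2}}.\tag{21}$$

The relation $dg/dz-1\sim x/(\theta z\chi)$ holds for all $z$.

*Step 3: we show that $\pi_i\sim p_i$, uniformly over central $i$ with $(1+\epsilon)z_i\le\zeta$.* On $[z_i,(1+\epsilon)z_i]$ the slope of $g$ is $1+(1+o(1))\psi_i/\theta_i$. By the ballot theorem [16],

$$\mathbb P(\nu(z)\le(1+d)z\text{ for all }z>0)=d/(1+d).$$

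For $d\sim\psi_i/\theta_i$ this is asymptotic to $p_i$, and $p_i\ge c\epsilon$. It therefore suffices to show that, starting from $(z_i,i)$, a crossing after time $(1+\epsilon)z_i$ has probability $o(\epsilon)$, both for these lines and for $g$.

For the lines, use the exponential martingale with parameter $\theta_i/4$ and the inequality $\psi(\lambda\theta)\le\lambda^2\psi(\theta)$, $0\le\lambda\le1$. The resulting bound is $\exp(-\epsilon z_i\psi_i/8)\le\exp(-cb^{1/4})$.

For $g$, we may assume $\nu(\zeta)-\nu(z_i)\le b^3$, at a cost of at most $e^{-b}$. A late crossing then implies $\nu(z)-\nu(z_i)\ge g(z)-i$ at some $z\ge(1+\epsilon)z_i$ which is either $\zeta$ or one of the $z_j$ with $i<j\le i+b^3$. Fix such a $z$, and let $f=1-z_i/z\ge\epsilon/2$. By (18) and the monotonicity of $\chi$,

$$\theta/\theta_i\le(1-f)^{1/(2\chi_i)}\le1-f/(2\chi_i).$$

So the centered increment of $\nu$ must be at least $x(1/\theta-1/\theta_i)\ge bf/(4\theta)$. Also $(z-z_i)\psi(\theta)\le2bf$. Chernoff's bound with parameter $\theta/16$ gives probability at most $e^{-bf/128}\le\exp(-cb^{1/4})$. Summing over the at most $b^3+1$ values of $z$ proves the claim.

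*Step 4: summation.* There are $O(\epsilon\zeta)$ central indices with $(1+\epsilon)z_i>\zeta$, and for each of them (20) is $O(\epsilon\zeta^{-1/2})$. Their total is $O(b^{-1/4})$, so we may replace $\pi_i$ by $p_i$ for them too. After multiplication by $e^{x-b}$, (19) becomes

$$(1+o(1))\sum_{i\text{ central}}\mathcal N'(\xi_i)\,e^{r_i}p_im_i^{-1/2}+o(1).$$

Between successive central indices, $\log\theta$ changes by $O(1/b)$. Hence $e^rpm^{-1/2}$ changes by a factor $1+o(1)$. By (21), the sum is a Riemann sum in $\xi$ of mesh $O(b^{-1/2})$.

Now $\xi\to-b^{1/2}$ as $z\to0$, and $\xi$ increases with $z$ wherever $|\xi|\le2\log b$. The sum is therefore $\mathcal N(\xi(\zeta))+o(1)$. At $\zeta$ we have $(b+r)\chi=2b+O(b^{1/4})$ and $\sigma\sim(2b)^{1/2}$. This proves the first assertion.

The second follows because central indices satisfy $i\le b^3$, while $\mathbb P(\nu(\zeta)-\nu(z_i)>b^3)\le e^{-b}$. □

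PROOF OF (5). Let $J=\lceil e^b\rceil-1$ and $a=(2b)^{1/2}$, and now put $\sigma_j^2=1-(\log j)/b$ for $j\le J$. Let $X=\max_ja\sigma_j|Z_j|$ be independent of $Y$.

Apply Lemma 3 with $A=b$, $y=x/a$ and $H(v)=\lfloor e^{b(1-v)}\rfloor$. Removing the integer part on $(0,1]$ costs at most $\mathbb P(|Z|>y)\le e^{b-x}/y$. Moreover,

$$\mathbb P(T\le1)=\mathcal N(a-y)+e^{2ay}\mathcal N(-a-y)=\mathcal N(a-y)+O(1/a).$$

Hence, uniformly in $x\ge b/2$,

$$e^{x-b}\sum_j\mathbb P(a\sigma_j|Z|>x)=\mathcal N\big((2b-x)/(2b)^{1/2}\big)+o(1).$$

This expression and the one in Lemma 6 add up to $1+o(1)$. When $x-b$ is bounded below, $\mathbb P(Y>x)$ and the individual probabilities $\mathbb P(a\sigma_j|Z|>x)$ tend to zero uniformly. By independence, and by monotonicity for $t\to-\infty$,

$$\sup_{t\in\mathbb R}\big|\mathbb P((X\vee Y)-b>t)/\bar E(t)-1\big|\to0\qquad(b\to\infty).\tag{22}$$

Fix $b$, and for large $n$ put $u_j=n^{-j/(J+1)}$ and

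$$\Phi_{n,b}(u)=\begin{cases}n^{1/2}\theta(nu),&u\le\zeta/n,\\ a\sigma_j\Phi_0(u),&u=u_j,\ j\le J,\\ 1/n,&\text{otherwise.}\end{cases}$$

Let $Y_n$ and $X_n$ be the suprema over the first and second region. The third region contributes at most $n^{-1/2}$.

On $[0,\zeta]$, the law of $\nu_n(z)=nF_n(z/n)$ has a density with respect to that of $\nu$. On $\{\nu(\zeta)=i\}$ it equals

$$\mathbb P(\nu(n-\zeta)=n-i)/\mathbb P(\nu(n)=n).$$

This tends to $1$ for each $i$ and is at most $1+o(1)$ uniformly in $i$. Furthermore $nu_j\to\infty$ and $u_{j+1}/u_j\to0$. Conditionally on the observations in $(0,\zeta/n]$, the central limit theorem thus shows that the $V_n(u_j)$ are asymptotically independent and standard normal. So $(X_n,Y_n)\to_d(X,Y)$. Since $\bar E$ is continuous, the accuracy (22) carries over, as $n\to\infty$, to $K_{n,\Phi_{n,b}}$ on the range $t\le3b$.

For $x=b+t>4b$ we use the density bounds together with both assertions of Lemma 6. They show that

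$$\lim_{b\to\infty}\limsup_{n\to\infty}\sup_{x>4b}\big|e^{x-b}\mathbb P(Y_n>x)-1\big|=0.$$

The moment generating functions of the $V_n(u_j)$ converge to that of $Z$. So for large $n$ and all $x>4b$,

$$\mathbb P(X_n>x)\le3e^{-2x}\sum_je^{4b}j^{-4}\le Ce^{-b}e^{b-x}.$$

Altogether $\lim_{b\to\infty}\limsup_{n\to\infty}R(K_{n,\Phi_{n,b}},\infty)=0$. Taking $\Phi_n=\Phi_{n,b_n}$, with $b_n\to\infty$ slowly enough, gives (5). □
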